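# Verifying Intersectional Fairness under Marginal Fairness: Sample Complexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can treat equally all groups defined by at most $k$ protected attributes and still discriminate between the subgroups defined by all $d$ of them. We ask how much data is needed to rule this out, with no assumption on the population or on the classifier. For binary attributes, we determine the sample complexity for every $k$, up to factors polynomial in $d$. It is governed by how well a polynomial of degree $k$ approximates the indicator of one subgroup, in mean square and uniformly at the same time. This characterization has a sharp threshold at $k\approx0.174\,d$. Below it, marginal fairness leaves the cost at $2^{2d/3}$ samples. Above it, marginal fairness reduces the cost by an exponential factor, and for $k\ge 3d/4$ the audit no longer needs to see any subgroup twice. In contrast, measuring the amount of intersectional unfairness takes $\Omega(2^d/d)$ samples for every $k<d$.

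## 1 Introduction

Group fairness is usually enforced and reported for one protected attribute at a time, or for small combinations of attributes. This *marginal fairness* does not prevent discrimination against subgroups defined by many attributes at once [2, 3, 4]. Excluding such discrimination is the purpose of *intersectional fairness* [5]. It is hard to check, because $d$ binary attributes define $2^d$ subgroups and a dataset typically misses most of them.

Molina and Loiseau [1] proposed to overcome this difficulty with marginal information. They introduced *probable intersectional fairness*, which tolerates disparities on a small fraction of the population. They bounded it by marginal disparities plus a measure of the dependence between attributes, and refined the bound by grouping attributes into blocks. Their bounds are informative when the attributes are nearly independent, both unconditionally and given the prediction.

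Without such an assumption, marginals cannot certify fairness. For uniform attributes, a classifier that favors individuals with an even number of ones is fair on every marginal of order $d-1$. This example leaves open whether marginals are useful *together with* data: *if a classifier is fair on all marginals of order $k$, how many samples does it take to verify that it is intersectionally fair?*

The two extremes are understood. For $k=0$, one must test whether accepted and rejected individuals have the same distribution of attributes, which takes $\Theta(2^{2d/3})$ samples [9, 10, 11]. For $k=d-1$, parity is the only possible pattern of disparities, and a constant number of samples suffices. In between, counting parameters suggests that little happens before $k=d/2$, since until then the marginals constrain a vanishing fraction of the $2^d$ disparities. We show that savings begin much earlier.

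**Contributions:** We characterize the sample complexity for every order $k$ and every small tolerance $\epsilon$, up to factors polynomial in $d$ and $\log(1/\epsilon)$ (Theorem 3.1). The upper bound comes from an explicit auditor, based on the following observation. Under marginal fairness, a disparity in one subgroup must be compensated in other subgroups, so it can be detected by comparing individuals from *different* subgroups. The lower bound shows that no auditor does substantially better. We deduce that marginals of order $\kappa d$ save an exponential factor exactly when $\kappa>\kappa^*=0.1739\ldots$, the point at which they outnumber the samples needed without them (Corollary 4.1). The threshold is unchanged if the marginals of the population are also known. We also show that disjoint blocks of attributes never give such a saving, and that measuring unfairness stays hard for every $k<d$.

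**Further Related Works:** Kearns et al. [4] and Hébert-Johnson et al. [6] obtain small sample sizes by discounting small subgroups. Monteiro Paes et al. [7] test exact fairness against a tail measure of unfairness, as we do. They use $O(2^{d/2})$ samples when the auditor sets the subgroup weights, and they do not use marginals. Ferrara et al. [8] discount disparities that are not statistically significant.

In the language of distribution testing, our problem is closeness testing for two distributions that are $k$-wise indistinguishable in the sense of [13]. We know of no earlier study of it. For $k=0$, our formula reduces to the rate of Chan et al. [11]. Our auditor adapts the flattening idea of Diakonikolas and Kane [12]. Our lower bound extends the masking by heavy elements of [9, 10] and uses Ingster's second moment method [16]. The uniform approximation of a point indicator by polynomials was studied in [14, 15].

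## 2 Setting and Models

### 2.1 Basic Setting

*Notational convention*: We write $\mathcal A=\{0,1\}^d$ and $K=2^d$. Addition in $\mathcal A$ is modulo 2, $|a|$ is the number of ones in $a$, and $\mathbf 1_0$ is the indicator of $0$. The uniform average of $f:\mathcal A\to\mathbb R$ is $\langle f\rangle$, and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. For $S\subseteq[d]$, let $\chi_S(a)=(-1)^{\sum_{i\in S}a_i}$ and $\hat f(S)=\langle f\chi_S\rangle$. The convolution $(f*g)(a)=\langle f(a+\cdot)\,g\rangle$ has coefficients $\hat f\hat g$. Logarithms are natural, except in the binary entropy $H$, which is in bits.

An individual has protected attributes $A\in\mathcal A$ and receives a prediction $\hat Y\in\{0,1\}$ from a fixed classifier. The law of $(A,\hat Y)$ is arbitrary and unknown. Let $r(a)=\Pr(\hat Y=1\mid A=a)$ and $\rho=\Pr(\hat Y=1)$.

**Definition 2.1** ([1]). Given $\hat Y$, let $A'$ be an independent copy of $A$, and set
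$$U=\Big|\log\frac{p_{\hat Y\mid A}(\hat Y\mid A)}{p_{\hat Y\mid A}(\hat Y\mid A')}\Big|.$$
The classifier is *$(\epsilon,\delta)$-probably intersectionally fair* if $\Pr(U>\epsilon)\le\delta$.

We call the classifier *exactly fair* if $r(A)=\rho$ almost surely. In the notation of [1], this means $u^*=0$.

### 2.2 Auditing under Marginal Fairness

Let $\mathcal M$ be a nonempty family of subsets of $[d]$, closed under taking subsets. Our main example is $\mathcal M_k=\{S:|S|\le k\}$, which has $D_k=\sum_{j\le k}\binom dj$ members. The classifier is *$\mathcal M$-fair* if $\Pr(\hat Y=1\mid A_S)=\rho$ almost surely for every $S\in\mathcal M$.

**Definition 2.2.** The sample complexity $N(\mathcal M,\epsilon,\delta)$ is the least $n$ for which some auditor, given $\rho$ and $n$ independent samples of $(A,\hat Y)$ from any $\mathcal M$-fair law,

- accepts with probability at least $2/3$ if the classifier is exactly fair, and
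- rejects with probability at least $2/3$ if it is not $(\epsilon,\delta)$-probably intersectionally fair.

Equivalently, the classifier is arbitrary and the auditor is told its exact marginal acceptance rates. If two of them differ, the auditor rejects without looking at the data.

## 3 Kernels and Theoretical Bounds

### 3.1 The Sample Complexity

Let $Z=\hat Y-\rho$, and define the *disparity function* $\Delta(a)=K\,\mathbb E[Z\,\mathbf 1_{A=a}]$. The classifier is exactly fair if and only if $\Delta=0$. It is $\mathcal M$-fair if and only if $\hat\Delta$ vanishes on $\mathcal M$.

We call $\Psi:\mathcal A\to\mathbb R$ an *$\mathcal M$-kernel* if $\hat\Psi(S)=1$ for all $S\notin\mathcal M$. For an $\mathcal M$-fair classifier, every such kernel satisfies
$$\Delta(a)=(\Psi*\Delta)(a)=\mathbb E[Z\,\Psi(a+A)].\tag{1}$$
The disparity of subgroup $a$ can therefore be estimated from individuals outside it.

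The $\mathcal M_k$-kernels are the functions $K(\mathbf 1_0-Q)$ with $Q$ a polynomial of degree at most $k$. Define
$$n_k^*(\epsilon)=\min_{\Psi\ \text{an}\ \mathcal M_k\text{-kernel}}\ \max\Big\{\frac{\|\Psi\|_2}{\epsilon^2},\ \Big(\frac{\|\Psi\|_\infty}{\epsilon^2}\Big)^{2/3}\Big\}.$$
By convexity, one may take $Q$ to depend only on $|a|$, so this is a quasiconvex problem in $k+1$ variables.

**Theorem 3.1.** *There are absolute constants $\epsilon_0,\delta_0,C>0$ such that, for all $0\le k<d$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le\delta_0$, with $n^*=n_k^*(\epsilon)$,*
$$\frac{n^*}{C\,d^{1/3}\sqrt{\log(2n^*)}}\ \le\ N(\mathcal M_k,\epsilon,\delta)\ \le\ \frac{C\,d^{1/3}}{\delta^2}\,n^*.$$

The two norms reflect two sources of noise. The mean square norm measures the sampling noise in an evenly spread population. The uniform norm measures the noise from subgroups that are unusually large, yet too small to be recognized as such in the sample. The next two subsections give the ingredients of the proof, which is completed in Appendices A.2 and C.2.

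### 3.2 An Auditor that Compares Different Subgroups

The auditor uses three batches of data. The first down-weights the subgroups for which (1) is noisy. The second estimates $\Delta$ through (1). The third checks whether this estimate predicts the treatment of new individuals.

> **Algorithm 1: Kernel Auditor**
>
> **input:** $\Psi$, a level $\tau$, and batches $(A_i^{(j)},Z_i^{(j)})_{i\le n}$ for $j=1,2,3$
>
> 1. $v\leftarrow\|\Psi\|_2^2+50d\,\|\Psi\|_\infty^2/n$
> 2. $w(a)\leftarrow v\big/\big(v+\frac1n\sum_i\Psi(a+A_i^{(1)})^2\big)$
> 3. $\tilde\Delta(a)\leftarrow\frac1n\sum_iZ_i^{(2)}\,\Psi(a+A_i^{(2)})$
> 4. $T\leftarrow\frac1n\sum_iZ_i^{(3)}\,w(A_i^{(3)})\,\tilde\Delta(A_i^{(3)})$
>
> **return:** an alarm if $T\ge\tau^2/5$

The functions $w$ and $\tilde\Delta$ are only needed on the third batch, so the algorithm evaluates $\Psi$ at $O(n^2)$ points.

**Proposition 3.2.** *Let $(A,Z)$ be any pair with $|Z|\le1$, with disparity function $\Delta$. Let $\Psi\ne0$ and $\tau\in(0,1]$. Suppose that*
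$$n\ge C\big(\|\Psi\|_2/\tau^2+d^{1/3}(\|\Psi\|_\infty/\tau^2)^{2/3}\big)$$
*for a large absolute constant $C$. If $\Delta=0$, an alarm has probability at most $0.01$. If $\|\Delta\|_1\ge\tau$ and $\|\Delta-\Psi*\Delta\|_2\le\tau/4$, an alarm has probability at least $0.15$.*

*Sketch of proof.* When $\Delta=0$, the weights make $T$ of order $\sqrt v/n$ in every population. Otherwise the variance of $T$ can be large. We show instead that each sample has a small influence, so that $T$ reaches a fixed fraction of its mean with constant probability. The full proof is in Appendix A.1.

The proposition also applies to classifiers that are not marginally fair. Let $r_0:\mathcal A\to[0,1]$ be any model of the subgroup rates that reproduces the marginal rates, meaning $\mathbb E[\hat Y-r_0(A)\mid A_S]=0$ for $S\in\mathcal M$. With $Z=\hat Y-r_0(A)$, the same auditor distinguishes $r=r_0$ from $\mathbb E|r(A)-r_0(A)|\ge\tau$.

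### 3.3 Hiding Unfairness

The lower bound uses two functions. The first, $c$, gives the covariance of a random pattern of disparities. The second, $\omega$, describes how fairly treated subgroups are placed to mask that pattern.

**Proposition 3.3.** *There are absolute constants $n_0,\epsilon_0,\delta_0>0$ with the following property. Let $n\ge n_0$ and $\tau\in(0,1]$. Suppose that $c,\omega:\mathcal A\to\mathbb R$ satisfy*
$$\hat c\ge0,\quad \hat c=0\text{ on }\mathcal M,\quad c(0)=\tau^2,\quad \omega\ge0,\quad\langle\omega\rangle=\frac1n,\quad\Big\langle\frac{c^2}{1+\omega}\Big\rangle\le\frac1{n^2}.\tag{2}$$
*Then $N(\mathcal M,\epsilon_0\tau,\delta_0)\ge n/(40\sqrt{\log n})$.*

*Sketch of proof.* The disparities form a Gaussian field with covariance proportional to $c$. We add about $n$ pairs of large, fairly treated subgroups $(u,u+z)$, with $z$ drawn proportionally to $\omega$. Two sampled individuals whose attributes differ by $z$ are then informative with probability only about $1/(1+\omega(z))$. The full proof is in Appendix B.1.

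Least squares duality turns the absence of a good kernel into functions that satisfy all of (2), except possibly $\hat c\ge0$. The next lemma supplies this last condition. Let $\mu_t=\binom dt/K$, and define the normalized Krawtchouk polynomials by $R_j(|a|)=\binom dj^{-1}\sum_{|S|=j}\chi_S(a)$.

**Lemma 3.4.** *Let $W(t)=\mu_t+\theta$ on $\{0,\dots,d\}$, with $\theta>0$. Let $P_0,\dots,P_d$ be the orthonormal polynomials for $W$, with signs chosen so that $P_l(0)>0$. Then $\sum_tW(t)P_l(t)R_j(t)\ge0$ for all $j$ and $l$.*

*Sketch of proof.* The sum has the sign of a minor of a Gram matrix. This minor expands into determinants that count non-intersecting lattice paths. The full proof is in Appendix C.1.

## 4 When Marginal Fairness Saves Data

### 4.1 A Sharp Threshold

Let $\kappa^*=0.1739\ldots$ be the solution of $H(\kappa^*)=2/3$ in $(0,1/2)$.

**Corollary 4.1.** *Fix $\epsilon\le\epsilon_0$, $\delta\le\delta_0$ and $\kappa\in[0,1)$. Write $N(\mathcal M_{\lfloor\kappa d\rfloor},\epsilon,\delta)=2^{e_dd}$. As $d\to\infty$:*

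1. *If $\kappa\le\kappa^*$, then $e_d\to2/3$.*
2. *If $\kappa>\kappa^*$, then*
$$\tfrac23H\big(\tfrac{1-\kappa}2\big)-o(1)\ \le\ e_d\ \le\ \tfrac23H\big(\tfrac{1-\kappa+\kappa^*}2\big)+o(1),$$
*and in particular $\limsup e_d<2/3$.*
3. *If $\kappa\ge0.95$, then $e_d\to H(\kappa)/2$.*

*Sketch of proof.* To beat $K^{2/3}$, a kernel must be much smaller than $K$ at the origin. With $D_k$ free coefficients, this forces $\|\Psi\|_2\gtrsim K/\sqrt{D_k}$, which is affordable exactly when $D_k$ exceeds $K^{2/3}$. The full proof is in Appendix C.3.

For $\kappa\ge3/4$, the upper bound in item 2 is below $1/2$. In a uniform population, the auditor then succeeds on a sample in which, with high probability, no two individuals share a subgroup.

### 4.2 Other Marginal Information

An auditor may know the marginals of the population as well as the acceptance rates. This does not move the threshold. We show it at a tolerance of order $1/d$, for which the exponents of Corollary 4.1 are unchanged.

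**Proposition 4.2.** *Fix $\kappa<\kappa^*$ and let $k=\lfloor\kappa d\rfloor$. Suppose the auditor is also promised that every $k$ attributes are jointly uniform. For some absolute constants $\epsilon_1,\delta_1>0$, auditing with parameters $(\epsilon_1/d,\delta_1)$ still requires $2^{2d/3-o(d)}$ samples.*

The savings also require marginals that overlap. The disjoint blocks used in [1] do not provide them, however large the blocks are.

**Proposition 4.3.** *Let $\mathcal M$ consist of the subsets of the blocks of a partition of $[d]$ into at least two blocks. Then $N(\mathcal M,\epsilon_0,\delta_0)=\Omega(2^{2d/3}/\sqrt d)$.*

The proofs are in Appendices B.2 and B.3.

### 4.3 Measuring Unfairness

One might hope for similar savings when estimating the law of $U$. There are none, even at the highest order.

**Proposition 4.4.** *There is an absolute constant $\alpha>0$ such that estimating $\Pr(U>1)$ within $\alpha$, with probability at least $2/3$ for every $\mathcal M_{d-1}$-fair law with $\rho=1/2$, requires $\Omega(2^d/d)$ samples.*

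*Sketch of proof.* Even when $\Delta$ is known, the rates depend on the unknown subgroup sizes. This allows a reduction from support size estimation, given in Appendix B.4.

## 5 Discussion

Marginal fairness does not imply intersectional fairness, but it can make violations exponentially cheaper to detect. Theorem 3.1 quantifies this effect for every order, without the independence assumptions of [1].

The results have several limitations. They concern binary attributes and predictions, and the auditor is only required to accept exactly fair classifiers. The marginal information must come from outside the audit sample, for instance from aggregate counts over the whole population. It must also be precise, in the sense of the last condition of Proposition 3.2. The savings just above the threshold are small, we have not optimized the constants or the dependence on $\delta$, and we report no experiments.

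For $\kappa^*<\kappa<0.95$, Theorem 3.1 determines the sample complexity through a small optimization problem, but we have no closed form for the exponent. It is also open whether Propositions 3.2 and 3.3 match for every family $\mathcal M$, and how much the marginals of the population help above the threshold.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 3.2

We use the following fact twice. If $X$ is a sum of i.i.d. variables bounded by $b$ in absolute value, then
$$\Pr(X\ge\mathbb EX-10b)\ge0.4.\tag{3}$$
If the standard deviation $\sigma$ of $X$ is at most $10b$, this follows from Cantelli's inequality. Otherwise, the Berry–Esseen theorem with constant $1/2$ gives $\Pr(X\ge\mathbb EX)\ge1/2-b/\sigma\ge0.4$.

Choose $C$ so that $\sqrt v/n\le\tau^2/1000$.

**The weights.** Let $m(a)=\mathbb E\,\Psi(a+A)^2$, and let $m_1,m_2$ be its empirical versions on the first two batches. Each summand lies in $[0,\|\Psi\|_\infty^2]$ and has variance at most $\|\Psi\|_\infty^2m(a)$. Bernstein's inequality gives
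$$\Pr\big(|m_j(a)-m(a)|>m(a)/2+v\big)\le2e^{-nv/(5\|\Psi\|_\infty^2)}\le2e^{-10d}.$$
By a union bound, with probability at least $0.999$ we have everywhere
$$m\le2(v+m_1)\qquad\text{and}\qquad m_2\le4(v+m_1).\tag{4}$$
Moreover, $\langle m_1\rangle=\|\Psi\|_2^2\le v$. Hence $w\le1$ and $\langle1/w\rangle\le2$ always hold. We now condition on the first batch.

**The case $\Delta=0$.** Here $\mathbb E[Z\mid A]=0$, so $T$ is an average of $n^2$ centered, uncorrelated terms. If the first inequality of (4) holds, then
$$\mathbb ET^2\le n^{-2}\max_aw(a)^2m(a)\le2v/n^2.$$
Chebyshev's inequality bounds the overall probability of an alarm by $0.001+50\cdot10^{-6}$.

**The case $\|\Delta\|_1\ge\tau$.** Let $V=\langle w\Delta^2\rangle$. By Cauchy–Schwarz, $V\ge\|\Delta\|_1^2/\langle1/w\rangle\ge\tau^2/2$. Also $\|w\Delta\|_2\le\sqrt V$. Given the second batch as well, the mean of $T$ is
$$M=\langle w\tilde\Delta\Delta\rangle=\frac1n\sum_iZ_i^{(2)}\,(\Psi*(w\Delta))(A_i^{(2)}).$$
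Its own mean satisfies
$$\mathbb EM=\langle w\Delta\,(\Psi*\Delta)\rangle\ge V-\sqrt V\,\tau/4\ge0.64V.$$
Each summand of $M$ is bounded by $\|\Psi\|_2\|w\Delta\|_2/n\le\sqrt{vV}/n\le0.002V$. By (3), we have $M\ge V/2\ge\tau^2/4$ with probability at least $0.4$.

Under (4), $|w\tilde\Delta|\le w\sqrt{m_2}\le2\sqrt v$. Each summand of $T$ is then bounded by $2\sqrt v/n\le0.002\tau^2$. Applying (3) to the third batch gives $T\ge M-0.02\tau^2$ with conditional probability at least $0.4$. An alarm therefore has probability at least $0.399\cdot0.4>0.15$. ∎

### A.2 The Upper Bound of Theorem 3.1

Let $\epsilon\le1$ and suppose that $\Pr(U>\epsilon)>\delta$. Let $E$ be the set of pairs $(a,y)$ such that $|\log(p_{\hat Y\mid A}(y\mid a)/p_{\hat Y}(y))|>\epsilon/2$. If $U>\epsilon$, then $(A,\hat Y)$ or $(A',\hat Y)$ lies in $E$. Hence $\Pr((A,\hat Y)\in E)>\delta/2$.

On $E$ we have $|r(a)-\rho|\ge(1-e^{-\epsilon/2})\,p_{\hat Y\mid A}(y\mid a)$. Multiply by $\Pr(A=a)$ and sum over $E$, in which each $a$ appears at most twice. This gives
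$$\|\Delta\|_1=\mathbb E|r(A)-\rho|\ge(1-e^{-\epsilon/2})\,\delta/4\ge\epsilon\delta/12.$$
Run Algorithm 1 a constant number of times, with $\tau=\epsilon\delta/12$ and a kernel attaining $n_k^*(\epsilon)$. Reject if more than 8% of the runs raise an alarm. By (1) and Proposition 3.2, this auditor satisfies Definition 2.2. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 3.3

Let $\gamma\in(0,1/10]$ and $m=\gamma n$. We take $\gamma=1/10$ here, and a smaller value in B.2. We use the marking theorem and the Mecke formula for Poisson processes [17]. Note that $\hat c\ge0$ implies $|c|\le c(0)\le1$.

**Step 1: two random populations.** Let $\xi=\frac1{20}\sum_S\sqrt{\hat c(S)}\,G_S\chi_S$, with independent standard Gaussians $G_S$. Its covariance is $c(a+a')/400$, and its variance is $\eta^2$, where $\eta=\tau/20$. Let $\zeta$ be a standard Gaussian, and let $\phi_y(g)=|g|/2+(2y-1)g/4$.

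We define a measure $\Lambda$ on $\mathcal A\times\{0,1\}$ as the sum of two parts.

- The *light part* gives $(a,y)$ the mass $K^{-1}\mathbb E_\zeta\,\phi_y\big(\xi(a)+\sqrt{1-\eta^2}\,\zeta\big)$ under the alternative, and $K^{-1}\mathbb E\,\phi_y(\zeta)$ under the null.
- The *heavy part* has the same law in both cases. Draw a Poisson number, of mean $n$, of independent pairs $(u,u+z)$. Here $u$ is uniform, and $z$ is independent of $u$ with density $n\omega$ relative to the uniform law. Each endpoint receives mass $\mathbb E\,\phi_y(\zeta)/(2n)$ for each $y$.

The law of $(A,\hat Y)$ is $\Lambda/|\Lambda|$, where $|\Lambda|$ is the total mass. Under the null, $r\equiv1/2$. Under the alternative, $\Lambda(a,1)-\Lambda(a,0)=\xi(a)/(2K)$. Since $\hat\xi$ vanishes on $\mathcal M$, the classifier is $\mathcal M$-fair with $\rho=1/2$. In both cases $r\in[1/4,3/4]$, and each subgroup has $\Lambda$-mass at least $K^{-1}\sqrt{1-\eta^2}\,\mathbb E|\zeta|\ge3/(4K)$.

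**Step 2: the alternative is unfair.** With probability at least $0.9$,
$$|\Lambda|\le100,\qquad\|\xi\|_2\le10\eta,\qquad\|\xi\|_1\ge\eta/100.$$
The first two bounds follow from Markov's inequality. If the third fails, half of the subgroups have $|\xi(a)|<\eta/50$, whereas the expected fraction of such subgroups is at most $0.016$. On this event,
$$\mathbb E|r(A)-\tfrac12|=\frac{\|\xi\|_1}{4|\Lambda|}\ge\frac{\eta}{40000},\qquad\mathbb E(r(A)-\tfrac12)^2\le\frac{\|\xi\|_2^2}9\le12\eta^2.$$

Let $\tilde A$ be an unconditionally independent copy of $A$. Then $|r(A)-r(\tilde A)|$ has mean at least $\eta/40000$ and second moment at most $24\eta^2$. By the Paley–Zygmund inequality, it exceeds $\eta/80000$ with probability bounded below by an absolute constant.

The law of $(A,A')$ has density $1+4(r(a)-\frac12)(r(a')-\frac12)\ge3/4$ relative to that of $(A,\tilde A)$. Also $U\ge|r(A)-r(A')|$. Hence $\Pr(U>\epsilon_0\tau)>\delta_0$ for suitable absolute constants.

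**Step 3: reduction to Gaussian observations.** Consider the following points in $\mathcal A$, each carrying a real *mark*.

- *Light points* form a uniform Poisson process with $m$ points on average.
- Each endpoint of each heavy pair carries a Poisson number, of mean $\gamma/2$, of *heavy points*.

Under the alternative, a light point at $a$ has mark $\xi(a)+\sqrt{1-\eta^2}\,\zeta$, with a fresh $\zeta$. All other marks, and all marks under the null, are independent standard Gaussians. The observer is not told which points are light.

Let $R=2\sqrt{\log n}$. If a point has mark $g$ with $|g|\le R$, keep it with label $y$ with probability $\phi_y(g)/R$. Discard all other points. Given $\xi$ and the heavy pairs, the result is a Poisson process of intensity $m\Lambda/R$, except for a missing part due to marks above $R$. The overall expected size of the missing part is at most $2me^{-R^2/2}\le1/n$.

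In random order, a Poisson process of intensity $m\Lambda/R$ is an i.i.d. sample from $\Lambda/|\Lambda|$. Since $|\Lambda|\ge3/4$, its size exceeds $m/(2R)=n/(40\sqrt{\log n})$ with probability tending to one as $n\to\infty$. An auditor using that many samples would separate the two hypotheses with advantage at least $0.9\cdot\frac23-\frac13-o(1)$, which exceeds $0.2$ for large $n_0$. It is therefore enough to show that the two laws of the marked points are within total variation distance $0.1$.

Call a heavy pair *split* if each of its endpoints carries exactly one point. The points of the other pairs are independent of everything else and have the same law under both hypotheses, so we may remove them. The split pairs form a Poisson process of mean size $m'=n\gamma^2e^{-\gamma}/4$. List the remaining points in random order as $x=(x_1,\dots,x_s)$. The law of $x$ is the same under both hypotheses.

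**Step 4: which points are light.** The split pairs define a matching $F$ on $[s]$, and the set $L$ of unmatched indices consists of the light points. For $e=\{i,j\}$, write $\omega_e=\omega(x_i+x_j)$ and $c_e=c(x_i+x_j)$.

There are $s!/(p!\,q!\,2^q)$ matchings with $q$ edges and $p$ unmatched indices. The joint density of $(x,F)$ is therefore
$$e^{-m-m'}\frac{m^s}{s!}\prod_{e\in F}\lambda\omega_e,\qquad\lambda=\frac{2m'n}{m^2}=\frac{e^{-\gamma}}2\in[0.45,0.5].$$
Let $F_0$ be any matching, with vertex set $V(F_0)$. A matching that avoids $V(F_0)$ can be extended by any subset of $F_0$, and all matchings obtained in this way are distinct. Thus
$$\Pr\big(V(F_0)\subseteq L\mid x\big)\le\prod_{e\in F_0}(1+\lambda\omega_e)^{-1}.\tag{5}$$

**Step 5: typical locations.** Let $\Gamma=\sum_ec_e^2/(1+\lambda\omega_e)^2$, the sum being over all pairs of indices. Split pairs contribute differences $x_i+x_j$ with intensity $m'n\omega=m^2\lambda\omega/2$ relative to the uniform law. The other pairs contribute uniform differences, with total intensity $(m+2m')^2/2\le0.56m^2$. By (2),
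$$\mathbb E\Gamma\le0.56\,m^2\Big\langle\frac{c^2}{1+\lambda\omega}\Big\rangle\le2\gamma^2.\tag{6}$$

We also claim that, with probability $1-O(1/n)$,
$$\max_i\sum_{j\ne i}|c(x_i+x_j)|\le19.\tag{7}$$
By (2) and Cauchy–Schwarz, $\langle|c|\rangle\le2/n$ and
$$\langle c^2\rangle\le\langle c^2\mathbf 1_{\omega\le1}\rangle+\langle|c|\mathbf 1_{\omega>1}\rangle\le2n^{-2}+\sqrt2\,n^{-3/2}\le4n^{-3/2}.$$
Fix $a$, and let $X$ be the sum of $|c(a+\cdot)|$ over a uniform Poisson process of mean size at most $n$. With $t=\frac12\log n$,
$$\log\mathbb Ee^{tX}\le n\langle e^{t|c|}-1\rangle\le tn\langle|c|\rangle+e^tn\langle c^2\rangle\le2t+4.$$
Hence $\Pr(X>6)\le e^4n^{-2}$.

The light points, the first endpoints and the second endpoints are three such processes, and the partner of a point contributes at most $1$. By the Mecke formula, the expected number of indices violating (7) is at most $3e^4/n$.

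**Step 6: the second moment.** Fix $x$ satisfying (7). Let $\Sigma$ be the matrix with zero diagonal and off-diagonal entries $\Sigma_e=c_e/400$. Its operator norm is below $1/20$. For $J\subseteq[s]$, let $\Sigma_J$ be $\Sigma$ with the rows and columns outside $J$ set to zero. The marks have law $\mathcal N(0,I)$ under the null. Under the alternative, given $L$, they have law $\mathcal N(0,I+\Sigma_L)$.

For symmetric matrices $B,B'$ of norm below one, the densities of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ relative to $\mathcal N(0,I)$ have inner product $\det(I-BB')^{-1/2}$ (see [18]). Let $L'$ be an independent copy of $L$ given $x$, and let $J=L\cap L'$. All powers of $\Sigma_L\Sigma_{L'}$ and $\Sigma_J^2$ have the same traces. The chi-square divergence between the two laws of the marks therefore satisfies
$$1+\chi^2=\mathbb E\det(I-\Sigma_J^2)^{-1/2}\le\mathbb E\exp\Big(2\sum_{e\subseteq J}\Sigma_e^2\Big)\le\mathbb E\prod_{e\subseteq J}(1+b_e),$$
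where $b_e=3\Sigma_e^2$.

Expand the product as a sum over sets of edges, and choose a maximal matching $F_0$ in each set. All other edges of the set touch $V(F_0)$. By (7), the $b_e$ at any vertex sum to at most $1/1000$. Summing over these other edges therefore costs a factor of at most $2^{|F_0|}$. Applying (5) to $L$ and $L'$ gives
$$1+\chi^2\le\sum_{F_0}\prod_{e\in F_0}\frac{2b_e}{(1+\lambda\omega_e)^2}\le\exp\big(6\Gamma/400^2\big).\tag{8}$$
By (6), $\Gamma\le100$ with probability at least $0.99$. In that case, the conditional total variation distance is at most $\frac12\sqrt{\chi^2}<0.04$. Adding the probabilities of the excluded events gives a total below $0.1$ for large $n_0$. ∎

### B.2 Proof of Proposition 4.2

Write $D=D_k$, and take $n=K^{2/3}$ and $\gamma=d^{-2}$. Since $\kappa<\kappa^*$, we have $D/m=2^{-\Omega(d)}$. Set
$$\Phi=\sum_{|S|\le k}\chi_S,\qquad c=\frac{K\mathbf 1_0-\Phi}{K-D},\qquad\omega=\frac Kn\mathbf 1_0,$$
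and then divide $c$ by 4. We have $\langle c^2/(1+\omega)\rangle\le\frac1{16}\big(n/K^2+D/(K-D)^2\big)$, so (2) holds with $\tau=1/2$ for large $d$. The two endpoints of each heavy pair now coincide.

**The populations.** We make two changes to B.1. First, we use $\phi_y(g)=\frac12+(2y-1)g/(2d)$, so that the light part has uniform attributes. Second, we add a *background part*, with acceptance rate $1/2$ and density $1+\psi$ relative to the uniform law, where
$$\psi=1-\frac1n\sum_u\Phi(\cdot+u)$$
and $u$ ranges over the heavy pairs. This cancels all nonconstant coefficients of degree at most $k$ of the heavy part. So $|\Lambda|=3$, and every $k$ attributes are jointly uniform.

Each $\psi(a)$ is a centered Poisson sum whose variance and jumps are at most $D/n$. With probability $1-o(1)$, Bernstein's inequality gives $\|\psi\|_\infty\le1/2$, and Gaussian tails give $\|\xi\|_\infty\le d/2$. On this event, $\Lambda$ is a positive measure, $r\in[1/4,3/4]$, and $\Lambda(a,1)-\Lambda(a,0)=\xi(a)/(dK)$. Step 2 then gives unfairness at a level of order $1/d$.

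To simulate the background part, we let the observer see a separate uniform Poisson process $(a_j)$ of mean size $2m$, with marks $g_j=\psi(a_j)+\zeta_j/d$. Each such point is kept with probability $(1+g_j)/2$ and receives a uniform label. Each light or heavy point with mark $g$ receives label $y$ with probability $\phi_y(g)$. Clipping these probabilities to $[0,1]$ changes the total intensity by $o(1)$. We obtain a Poisson sample of intensity $m\Lambda$. Since $m=2^{2d/3-o(d)}$, it remains to show that the marked points do not distinguish the two hypotheses.

**The posterior.** Reveal the heavy pairs that are not split, together with their points. The background observations have the same law under both hypotheses. They multiply the posterior weight of $F$ by a Gaussian likelihood $\ell(F)$. Call $F$ *regular* if
$$\ell(F\cup F')\ge2^{-|F'|}\ell(F)$$
for every matching $F'$ that is vertex-disjoint from $F$ and whose edges join points at the same location. We claim that the true $F$ is regular with probability $1-o(1)$.

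The matrix Chernoff bound [19] states that $p$ i.i.d. isotropic vectors in $\mathbb R^D$ of squared norm $D$ satisfy $\sum_iv_iv_i^\top\preceq2pI$, except with probability $D(e/4)^{p/D}$. Apply it to the vectors $(\chi_S(a))_{|S|\le k}$. With probability $1-o(1)$, every $f$ of degree at most $k$ satisfies $\sum f^2\le6m\|f\|_2^2$, both over the light points and over the background points.

Adding $p$ edges at light locations $u_1,\dots,u_p$ decreases $\psi$ by $f=\frac1n\sum_i\Phi(\cdot+u_i)$. We have
$$\|f\|_2^2=\frac1n\sum_if(u_i)\le\frac{\sqrt{6mp}}n\|f\|_2,$$
so $\sum_jf(a_j)^2\le36p\gamma^2$. The change in $\log\ell$ is
$$-d\sum_j\zeta_jf(a_j)-\frac{d^2}2\sum_jf(a_j)^2.$$
The second term is at least $-18p/d^2$. The first is a sum of $p$ values of $u\mapsto-\frac dn\sum_j\zeta_j\Phi(a_j+u)$. Each value is Gaussian with variance at most $6d^2mD/n^2=2^{-\Omega(d)}$. With probability $1-o(1)$, all $K$ values are therefore at least $-0.1$. This proves the claim.

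The argument for (5) now bounds the conditional probability that $F$ is regular and $V(F_0)\subseteq L$, with $\lambda/2$ in place of $\lambda$. Consider the likelihood ratio of the marks of $x$, restricted to regular $F$. Its mean is $1-o(1)$. By the proof of (8), its conditional second moment is at most $\exp(24\Gamma/400^2)$ under (7). By (6), this is $1+o(1)$ with probability $1-o(1)$. The total variation distance therefore tends to zero. ∎

### B.3 Proof of Proposition 4.3

Choose attributes $i$ and $j$ in different blocks. Let $E$ be the set of the four points of $\mathcal A$ that vanish outside $\{i,j\}$. Take
$$n=(K/4)^{2/3},\qquad c=\chi_{\{i,j\}}\mathbf 1_E,\qquad\omega=\frac K{4n}\mathbf 1_E.$$
Then $\hat c(S)=4/K$ if $S\supseteq\{i,j\}$, and $\hat c(S)=0$ otherwise. Also $\langle c^2/(1+\omega)\rangle\le n(4/K)^2=n^{-2}$. Proposition 3.3 applies with $\tau=1$. ∎

### B.4 Proof of Proposition 4.4

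We use the following lower bound [20]. For some absolute $\alpha'>0$, estimating within $\alpha'M$ the support size of a distribution on $M$ points, all of whose nonzero masses are at least $1/M$, requires $\Omega(M/\log M)$ samples.

Let $q$ be such a distribution on $\{0,1\}^{d-1}$, and let $z$ be the fraction of points outside its support. Generate $(A,\hat Y)$ as follows.

- With probability $1/2$, $A$ is uniform, and $\hat Y$ equals the parity of $A$ with probability $3/4$.
- Otherwise, the first $d-1$ attributes are drawn from $q$, and $A_d$ and $\hat Y$ are independent uniform bits.

Then $\rho=1/2$ and $\Delta$ is proportional to $\chi_{[d]}$, so the classifier is $\mathcal M_{d-1}$-fair.

Subgroups outside the support have rate $1/4$ or $3/4$. The others have rates in $[3/8,5/8]$. Hence $U=\log3>1$ if $A$ and $A'$ are both outside the support and have opposite parities, and $U\le\log(5/2)<1$ otherwise. Given $\hat Y$, the two parity classes outside the support have probabilities $3z/8$ and $z/8$. Thus $\Pr(U>1)=3z^2/32$, and an estimate within $3\alpha'^2/32$ determines $z$ within $\alpha'$. ∎

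## C Polynomials and Duality

### C.1 Proof of Lemma 3.4

The $R_j$ are the orthogonal polynomials for $\mu$, normalized by $R_j(0)=1$. We first express them in terms of the orthonormal polynomials $h_l$ of the uniform law on $\{0,\dots,d\}$. The computation is classical (see [21]).

Let $u$ be uniform on $[-1,1]$, with orthonormal Legendre polynomials $\mathcal L_l$. Given $u$, let $t$ be binomial with parameters $d$ and $(1-u)/2$. Then $t$ is uniform. Define $Bf(u)=\mathbb E[f(t)\mid u]$. Since $BR_j=u^j$, the map $B$ is injective and preserves degrees. Its adjoint also preserves degrees up to $d$, because
$$\mathbb E\Big[\Big(\frac{1-u}2\Big)^l\,\Big|\,t\Big]=\frac{(t+1)\cdots(t+l)}{(d+2)\cdots(d+l+1)}.$$
So $Bh_l$ is orthogonal to all polynomials of lower degree, and $Bh_l=\beta_l\mathcal L_l$ with $\beta_l\ne0$. We choose the sign of $h_l$ so that $\beta_l>0$. Comparing leading coefficients in $BB^*$, and evaluating at $u=1$, gives
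$$\beta_l^2=\frac{d!\,(d+1)!}{(d-l)!\,(d+l+1)!},\qquad h_l(0)=\beta_l\sqrt{2l+1}.\tag{9}$$

Let $Y_{jl}=\mathbb E[u^j\mathcal L_l(u)]$. Then $R_j=\sum_lY_{jl}h_l/\beta_l$. The Gram matrix of the $R_j$ under the uniform law is therefore $M=Y\operatorname{diag}(\beta_l^{-2})Y^\top$.

The recurrence $u\mathcal L_l=a_{l+1}\mathcal L_{l+1}+a_l\mathcal L_{l-1}$ has positive coefficients. Thus $Y_{jl}$ is a positively weighted count of paths from $(-j,0)$ to $(0,l)$, with steps $(1,\pm1)$, that stay at nonnegative height. It vanishes unless $j$ and $l$ have the same parity.

Paths whose starting indices have the same parity cannot cross without meeting. Vertex-disjoint families of such paths therefore preserve the order of their indices. By the Lindström–Gessel–Viennot lemma [22], a minor of $Y$ within one parity class is the total weight of these families, so it is nonnegative. By the Cauchy–Binet formula, the same holds for $M$.

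Now let $G$ be the Gram matrix of the $R_j$ under $W$. It is the sum of a positive diagonal matrix and $\theta(d+1)M$. The sum in the lemma vanishes if $j<l$. It also vanishes if $j-l$ is odd, because $W$ is symmetric under $t\mapsto d-t$. The zeros of $P_l$ and $R_l$ lie in $(0,d)$, so their leading coefficients have the same sign. This settles the case $j=l$.

In the remaining case, let $I=\{i<l:i\equiv l\bmod2\}$. By the Gram–Schmidt determinant formula, the sum is a positive multiple of $\det G[I\cup\{l\},I\cup\{j\}]$. The diagonal part of $G$ enters this submatrix only at the positions $(i,i)$ with $i\in I$. Expanding in these entries gives a nonnegative combination of the minors $\det M[I'\cup\{l\},I'\cup\{j\}]$, with $I'\subseteq I$. All of these are nonnegative. ∎

### C.2 The Lower Bound of Theorem 3.1

Let $\tau=\epsilon/\epsilon_0$ and $n=n_k^*(\tau)/(d+1)^{1/3}$. Define
$$\omega(a)=\frac1{n(d+1)\mu_{|a|}},\qquad W(t)=\mu_t+\frac1{n(d+1)}.$$
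Then $\langle\omega\rangle=1/n$. If $f$ depends only on $|a|$, then $\langle(1+\omega)f\rangle=\sum_tW(t)f(t)$.

Among the $\mathcal M_k$-kernels that depend only on $|a|$, let $\Psi$ minimize $\mathcal E=\langle(1+\omega)\Psi^2\rangle$. By the definition of $n_k^*(\tau)$,
$$\mathcal E\ge\|\Psi\|_2^2+\frac{\|\Psi\|_\infty^2}{n(d+1)}\ge\tau^4n^2.$$
The minimizer is the component of $K\mathbf 1_0$ that is $W$-orthogonal to the polynomials of degree at most $k$:
$$\Psi=KW(0)\sum_{l>k}P_l(0)P_l.$$

Set $c=\tau^2(1+\omega)\Psi/\mathcal E$. The average of $\chi_S$ over $\{a:|a|=t\}$ is $R_{|S|}(t)$, so
$$\hat c(S)=\frac{\tau^2KW(0)}{\mathcal E}\sum_{l>k}P_l(0)\sum_tW(t)P_l(t)R_{|S|}(t).$$
This vanishes for $|S|\le k$, and it is nonnegative by Lemma 3.4. Since $\hat\Psi=1$ wherever $\hat c\ne0$,
$$c(0)=\sum_S\hat c(S)\hat\Psi(S)=\langle c\Psi\rangle=\tau^2.$$
Finally, $\langle c^2/(1+\omega)\rangle=\tau^4/\mathcal E\le n^{-2}$. So (2) holds.

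If $n\ge n_0$, Proposition 3.3 gives the lower bound, because $\epsilon_0^2n_k^*(\epsilon)\le n_k^*(\tau)\le n_k^*(\epsilon)$. If $n<n_0$, the bound follows from $N\ge1$ and $n^*\ge1$ by taking $C$ large. ∎

### C.3 Proof of Corollary 4.1

Let $k=\lfloor\kappa d\rfloor$. By Theorem 3.1, it is enough to estimate $n^*=n_k^*(1)$ up to factors $2^{o(d)}$.

**Item 1.** The kernel $K\mathbf 1_0$ gives $n^*\le K^{2/3}$. Conversely, every kernel satisfies
$$\Psi(0)=\sum_S\hat\Psi(S)\ge K-D_k-\sqrt{D_k}\,\|\Psi\|_2.$$
Here $D_k\le2^{H(\kappa)d}\le K^{2/3}$. For large $d$, either $\|\Psi\|_\infty\ge K/4$ or $\|\Psi\|_2\ge K^{2/3}/4$.

**Item 2.** Let $E_s=\min_{\deg Q\le s}\|\mathbf 1_0-Q\|_\infty$. By symmetrization, $Q$ may be taken to be a polynomial in $|a|$. On $\{0,\dots,d\}$, the uniform norm and the root mean square norm differ by a factor of at most $\sqrt{d+1}$. In the latter norm, the squared distance from $\mathbf 1_0$ to the polynomials of degree at most $s$ is $(d+1)^{-2}\sum_{l>s}h_l(0)^2$. By (9) and Stirling's formula,
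$$KE_s=2^{dH((1-s/d)/2)+o(d)}.\tag{10}$$
Every kernel has $\|\Psi\|_\infty\ge KE_k$, which gives the lower bound.

For the upper bound, let $j=\lfloor\kappa^*d\rfloor$, and let $Q$ attain $E_{k-j}$. Since $R_j(0)=1$, the function
$$\Psi=K(\mathbf 1_0-Q)R_j=K(\mathbf 1_0-QR_j)$$
is an $\mathcal M_k$-kernel. As a function on $\mathcal A$, $R_j$ has uniform norm $1$ and $\|R_j\|_2=\binom dj^{-1/2}=K^{-1/3+o(1)}$. Writing $b=KE_{k-j}\le K$, we get
$$\|\Psi\|_\infty\le b,\qquad\|\Psi\|_2\le bK^{-1/3+o(1)}\le b^{2/3}K^{o(1)}.$$
The upper bound now follows from (10).

**Item 3.** Let $D'=K-D_k=2^{H(\kappa)d+o(d)}$. By Parseval's identity, $n^*\ge\sqrt{D'}$.

For the converse, take $n$, $\omega$ and $c$ from C.2 with $\tau=1$. Since $c(0)=1$ and $c$ has at most $D'$ nonzero coefficients, $\|c\|_2^2\ge1/D'$. We show that $c^2$ cannot concentrate on extreme values of $|a|$, a simple case of the uncertainty principle of [23].

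The function $\chi_{[d]}c$ is a polynomial in $z=d-2|a|$ of degree less than $d-k$. In the orthonormal Krawtchouk basis, multiplication by $z$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{(j+1)(d-j)}$. Therefore $\|zc\|_2\le\sigma\|c\|_2$, where $\sigma=2\sqrt{(d-k)(k+1)}$. By Markov's inequality, the set $\{|z|\le\sigma+1\}$ carries at least a fraction $1/(\sigma+1)$ of $\|c\|_2^2$. On this set,
$$\omega\le\frac{2^{\vartheta d+o(d)}}n,\qquad\text{where }\vartheta=1-H\Big(\frac12-\sqrt{\kappa(1-\kappa)}\Big).$$
The last condition of (2) then gives $n^2\le(\sigma+1)D'\big(1+2^{\vartheta d+o(d)}/n\big)$. Hence $n^*\le2^{o(d)}\sqrt{D'}$ whenever $\vartheta\le H(\kappa)/2$.

It remains to check this inequality for $\kappa\ge0.95$. Let $x=\kappa(1-\kappa)\le0.0475$. The quantity $\vartheta$ is a power series in $x$ with positive coefficients and no constant term. So $\vartheta/x$ is at most its value at $x=0.0475$, which is below $2.99$. On the other hand,
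$$\frac{H(\kappa)}x=\frac{\log_2\frac1{1-\kappa}}\kappa+\frac{\log_2\frac1\kappa}{1-\kappa}\ge\frac{\log_220}{0.95}+\log_2e>5.98.$$
Thus $\vartheta\le H(\kappa)/2$. ∎
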